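# Near-Minimax Bernoulli Tests using Decision Diagrams and Decomposable Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of combinatorial correlation asks whether independent binary outcomes have raised probabilities on some unknown member of a set family. The scan statistic is the usual tool, but it can be powerless even when its p-value is exact. We consider the problem of computing a nearly optimal test from the family itself. The family is given by a zero-suppressed binary decision diagram (ZDD), or more generally by a decomposable circuit, of size $s$ on $n$ elements. The signal raises each null probability $p_i$ by at most $p_i(1-p_i)$.

We give a deterministic $s^{O(\log n)}$-time algorithm that either constructs a test with small error or proves that no test works for a signal $O(\log^2 n\log s)$ times weaker. In polynomial time, the factor is $O(n^\varepsilon\log s)$ for any fixed $\varepsilon>0$.

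For general circuits, quasi-polynomial time is necessary under standard assumptions. Under the exponential time hypothesis, detectability cannot be decided within a polylogarithmic factor in time $s^{o(\log s/(\log\log s)^{11})}$. If learning parity with noise in dimension $N$ needs time $2^{N^\eta}$ for some $\eta>1/2$, no polynomial-time test is optimal within a polylogarithmic factor. These lower bounds are not proved for the special case of ZDDs.

## 1 Introduction

### Background and Motivation

A statistical test is judged by its level and by its power. A correct p-value settles the level. When a test does not reject, we also want to know whether another test could have found the effect.

Let $V$ be a set of $n\ge2$ elements and let $\mathcal F\subseteq 2^V$ be a nonempty set family. We observe independent variables $X_i\in\{0,1\}$ for $i\in V$. Under the null hypothesis $P_0$, we have $X_i=1$ with probability $p_i$. Under the alternative $P_{S,\delta}$, this probability is $p_i+\delta_i$ for $i\in S$ and is unchanged elsewhere. The set $S\in\mathcal F$ is unknown. The *risk* of a test is

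$$P_0(\text{reject})+\max_{S\in\mathcal F}P_{S,\delta}(\text{accept}),$$

and the *minimax risk* $R(\delta)$ is its minimum over all randomized tests.

[Ishihata and Maehara, 2019] proposed to treat $\mathcal F$ as part of the input, represented by a ZDD. They showed that the p-value of the scan statistic $\max_{S\in\mathcal F}\sum_{i\in S}X_i$ is #P-hard to compute, and gave an exact algorithm for small instances. However, an exact p-value does not guarantee power. Let $p_i=1/2$ and let $\mathcal F$ consist of all sets of size $n/4$, which has a ZDD of size $O(n^2)$. The scan statistic equals $n/4$ with overwhelming probability under both hypotheses, whereas the total count detects a signal of order $n^{-1/2}$.

The power of such tests has mostly been studied one class of families at a time. [Arias-Castro *et al.*, 2008] determined detection rates for paths in lattices and trees, and [Arias-Castro *et al.*, 2011] treated clusters; their arguments use the geometry of these families. [Addario-Berry *et al.*, 2010] gave upper and lower bounds for arbitrary families with Gaussian outcomes; however, these bounds need not match. [Elimelech and Huleihel, 2025] and [Choi *et al.*, 2026] studied statistical and computational limits for structures in graphs. For some families, such as submatrices, efficient tests lose a polynomial factor under the planted clique conjecture [Ma and Wu, 2015]. We know of no earlier method that takes an arbitrary ZDD and produces a provably near-minimax test in quasi-polynomial time.

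We work in the following setting.

1. The outcomes are binary and independent, and the $p_i$ may differ.
2. The signal satisfies $0\le\delta_i\le p_i(1-p_i)$. Thus we do not study large relative risks.
3. The family is given by a *decomposable circuit* (Section 2). This covers ZDDs and dynamic programs that assemble a set from disjoint parts.

### Problem Formulation and Our Contribution

A *prior* is a distribution $\pi$ on $\mathcal F$. We write $P_{\pi,\delta}=\mathbb E_{S\sim\pi}P_{S,\delta}$. A prior proves a lower bound, because $R(\delta)\ge1-\mathrm{TV}(P_{\pi,\delta},P_0)$, where TV is the total variation distance.

**Problem 1 (Near-Minimax Bernoulli Test with factor $\rho$).** The input is a circuit for $\mathcal F$, rational numbers $p_i\in(0,1)$ and $0\le\delta_i\le p_i(1-p_i)$, and a rational $\alpha\in(0,1/8]$. Return one of the following:

- a test whose two error probabilities at signal $\delta$ are at most $\alpha$, for every $S\in\mathcal F$;
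- a prior $\pi$ with $\mathrm{TV}(P_{\pi,\delta/\rho},P_0)\le1/10$, which implies $R(\delta/\rho)\ge9/10$.

If any test has risk below $9/10$ at signal $\delta/\rho$, a solution must therefore be a good test at signal $\delta$.

We first prove lower bounds for this problem (Section 3) and then give an algorithm (Section 4). Table 1 summarizes the results. ETH is the hypothesis that 3-SAT with $N$ variables needs time $2^{\Omega(N)}$ [Impagliazzo and Paturi, 2001].

| Goal | Achieved for all circuits, including ZDDs | Impossible for general circuits under ETH |
|---|---|---|
| polylogarithmic $\rho$ | time $s^{O(\log n)}$ | time $s^{o(\log s/(\log\log s)^{11})}$ |
| polynomial time | $\rho=O(n^\varepsilon\log s)$ | $\rho=s^{1/(\log\log s)^{11}}$ |

Table 1: Results for circuit size $s$ and fixed $\alpha$ and $\varepsilon>0$.

The ETH bound concerns deciding whether detection is possible. Under an assumption on learning parity with noise (LPN), we also rule out polynomial-time tests that give no certificate. The test that we construct is deterministic and has a valid, conservative p-value.

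The link between the two parts is Lemma 4. It says that a prior generated by a shallow circuit is undetectable if all its conditional mean vectors are short. The algorithm searches for such a prior by linear programming and reads a test from the dual if none exists. The reduction builds a circuit in which such a prior has to encode a satisfying assignment.

Several tools come from earlier work. Our linear program and its rounding follow the methods for group Steiner trees [Garg *et al.*, 2000], robust paths [Li *et al.*, 2024], and, most closely, dynamic programs with packing constraints [Bamas *et al.*, 2025]. Those works round against an explicit list of constraints, whereas a prior must defeat all tests. Unpredictable priors appear in [Benjamini *et al.*, 1998] and [Arias-Castro *et al.*, 2008]. The reduction uses the random self-reduction of polynomials [Beaver and Feigenbaum, 1990]. Its square-root scaling resembles that of [Aaronson *et al.*, 2014], but it needs no PCP theorem.

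## 2 Preliminaries — ZDDs, Circuits, and Priors

A *circuit* is an acyclic collection of gates with a root. A *leaf* gate represents $\{\emptyset\}$ or $\{\{i\}\}$. Any other gate $A$ has a nonempty list of *rules*, each a tuple $(B_1,\dots,B_r)$ of gates, and represents

$$\mathcal F_A=\bigcup_{(B_1,\dots,B_r)}\mathcal F_{B_1}\sqcup\dots\sqcup\mathcal F_{B_r}.$$

Here $\mathcal G\sqcup\mathcal H=\{S\cup T:S\in\mathcal G,\,T\in\mathcal H\}$. All our circuits are *decomposable* [Darwiche, 2001]: sets from different components of a rule are disjoint. The *size* $s$ is $n$ plus the total length of the rules. The *depth* is the largest number of rules on a path from the root. A *derivation* chooses a rule at the root and continues recursively in each component.

A ZDD [Minato, 1993] is such a circuit. A node with label $i$ and children $B_0,B_1$ has the two rules $(B_0)$ and $(\{\{i\}\},B_1)$.

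We use the depth reduction of [Valiant *et al.*, 1983] and recall its proof for set families.

**Lemma 2.** If $\emptyset\notin\mathcal F$, a circuit for $\mathcal F$ can be converted in polynomial time into one of depth $O(\log n)$.

*Proof.* Split long rules, make a copy of each gate for each set size, and eliminate empty sets and rules of length one, as for Chomsky normal form. Each gate $A$ now has a *degree* $|A|\ge1$, the common size of its sets. Gates of degree one are unions of leaves. All other rules have the form $E\to(E',C)$ with $|E'|\ge|C|$. The family $\mathcal F$ is a union of at most $n$ gates.

Let $[A:B]$ be the family obtained by descending from $A$ to $B$ through first components and taking a set from each second component passed. Its degree is $|A|-|B|$, and $[A:A]=\{\emptyset\}$. Cutting the descent halfway gives, for $|A|\ge2$ and $|A|>|B|$,

$$\mathcal F_A=\bigcup_{|E|>|A|/2\ge|E'|}[A:E]\sqcup\mathcal F_{E'}\sqcup\mathcal F_C,$$

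$$[A:B]=\bigcup_{|E|>(|A|+|B|)/2\ge|E'|}[A:E]\sqcup[E':B]\sqcup\mathcal F_C,$$

where the unions run over rules $E\to(E',C)$.

Use the nonempty terms as new rules. They are decomposable, because their components are distinct parts of an old derivation. Each component has at most half the degree, except for $\mathcal F_C$ in the second line. That component has no larger degree and is halved in the next step. $\square$

A *random circuit* has a probability distribution on the rules of each gate. It generates a prior by choosing a rule and sampling its components independently. We discard rules that are used with probability zero. The *mean* $m_A$ of a gate is the expected indicator vector of the set it generates. The mean $m_r$ of a rule is the sum of the means of its components.

The next bound is of the kind used for rounding on trees [Li *et al.*, 2024].

**Lemma 3.** Consider a random circuit of depth at most $H$ whose root is not a leaf. Let $w\in\mathbb R_{\ge0}^V$ satisfy $\langle w,m_r\rangle\le b\le1/(4H)$ for every rule $r$. Then $\mathbb E\,e^{\langle w,1_S\rangle}\le e^{2b}$.

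*Proof.* Put $a_k=(1+2b)^k$, so that $a_k<2$ for $k\le H$. We claim that the set $S_A$ generated by a gate of depth at most $k$ satisfies

$$\mathbb E\,e^{\langle w,1_{S_A}\rangle}\le\exp(a_k\langle w,m_A\rangle).$$

This is clear for leaves. Given a rule $r$, independence and induction bound the expectation by $e^x$, where $x=a_{k-1}\langle w,m_r\rangle\le2b\le1/2$. Now $e^x\le1+x+x^2\le1+a_k\langle w,m_r\rangle$. Averaging over $r$ proves the claim. At the root, $a_H\langle w,m_A\rangle\le2b$. $\square$

For a signal $\delta$, define

$$\kappa_i=\frac{\delta_i^2}{p_i(1-p_i)},\qquad\langle u,v\rangle_\kappa=\sum_i\kappa_iu_iv_i,\qquad\|u\|_\kappa^2=\langle u,u\rangle_\kappa.$$

**Lemma 4.** Let $\pi$ be generated by a random circuit as in Lemma 3 with at most $M$ rules. Suppose that every rule satisfies

$$\|m_r\|_\kappa^2\le\epsilon_0:=\frac1{1600H^2\ln(200M)}.\tag1$$

Then $\mathrm{TV}(P_{\pi,\delta},P_0)\le1/10$.

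*Proof.* Call a set $T$ *typical* if $\langle m_r,1_T\rangle_\kappa\le1/(400H)$ for every rule $r$.

Fix $r$ and put $w_i=\kappa_im_{r,i}/(4H\epsilon_0)$. By Cauchy–Schwarz, $\langle w,m_{r'}\rangle\le1/(4H)$ for every $r'$. Lemma 3 and Markov's inequality show that $T\sim\pi$ violates the condition for $r$ with probability at most $e^{1/2}/(200M)$. Hence $T$ is typical with probability at least $0.99$. Let $\pi'$ be $\pi$ conditioned on being typical.

For a typical $T$, Lemma 3 with $w_i=\kappa_i1_T(i)$ gives

$$\mathbb E_{S\sim\pi}\prod_{i\in S\cap T}(1+\kappa_i)\le e^{1/200}.$$

The usual second moment computation then gives

$$1+\chi^2(P_{\pi',\delta}\,\|\,P_0)=\mathbb E_{S,T\sim\pi'}\prod_{i\in S\cap T}(1+\kappa_i)\le\frac{e^{1/200}}{0.99}<1.016.$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we obtain $\mathrm{TV}(P_{\pi,\delta},P_0)\le0.01+\frac12\sqrt{0.016}<0.1$. $\square$

## 3 Hardness of the Problem

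In this section, all $p_i$ equal $1/2$, and all $\delta_i$ equal one number $\delta\le1/4$.

**Theorem 5.** Given a circuit of size $s$ and a signal $\delta$, consider distinguishing $R(\delta/\rho)\le1/10$ from $R(\delta)\ge9/10$. Under ETH:

(a) For every constant $c>0$, this cannot be done for $\rho=(\log s)^c$ in time $s^{o(\log s/(\log\log s)^{11})}$.

(b) This cannot be done for $\rho=s^{1/(\log\log s)^{11}}$ in polynomial time.

Any solution of Problem 1 distinguishes the two cases, so the same bounds apply to it.

The *LPN problem* in dimension $N$ is to distinguish samples $(r,\langle r,x\rangle+e)$ from uniformly random ones. Here $x\in\mathbb F_2^N$ is a uniform secret, each $r$ is uniform, and each $e$ independently equals $1$ with probability $1/4$. The algorithm of [Blum *et al.*, 2003] takes time $2^{O(N/\log N)}$.

**Theorem 6.** Let $1/2<\eta<1$. Assume that no randomized $2^{N^\eta}$-time algorithm solves LPN with advantage $1/2$ for all large $N$. Let $0<\varepsilon<2-1/\eta$ and $\rho=2^{(\log s)^\varepsilon}$. Then no randomized polynomial-time test, given the circuit, $\delta$, and $X$, has risk at most $1/4$ at signal $\delta$ on every instance with $R(\delta/\rho)\le1/10$.

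Both theorems use one construction. The circuit chooses an assignment block by block and keeps only a short key for each block, which keeps it small. Later, a derivation must state bits of the forgotten blocks. True statements can produce elements that are spread out. False statements necessarily produce elements in a small set that a test can watch.

### 3.1 Construction

Let $N$ be large, and let $\ell$ be an integer with $C_0\log N\le\ell\le N$, where $C_0$ is a large absolute constant. Split the variables into $h=\lceil\sqrt{N/\ell}\rceil$ blocks of length $d=\lceil N/h\rceil$. By adding dummy variables, we may assume $N=hd$.

Let $g=\lceil\log_2d\rceil$ and $Q=g+1$. Let $\mathbb F$ be a field of prime order $q$ with $Q<q\le2Q$. Give the variables $x_a$ of each block distinct points $\xi_a\in\{0,1\}^g$. For $y\in\{0,1\}^d$, let $\Phi_y:\mathbb F^g\to\mathbb F$ be the multilinear polynomial with values $y$ at these points and value zero at unused Boolean points. Its degree is less than $Q$. Hence there are fixed interpolation coefficients $\Lambda_\tau$ such that

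$$\Phi_y(\xi)=\sum_{\tau=1}^Q\Lambda_\tau\Phi_y(\xi+\tau v)\quad\text{for all }\xi,v\in\mathbb F^g.\tag2$$

We apply $\Phi_y$ to tuples of points entrywise. Set

$$j=Q\ell,\qquad K=6qQj,\qquad m=q^g,\qquad J=2^\ell(mq)^K.$$

Then $\log J=O(\ell\log^5N)$.

A *cell* is an element $\lambda\in[J]^h$. A *task* is a pair $(\lambda,t)$ with $t\in[L]$, where $J\le L\le J^{O(h)}$. Each task comes with a layered binary decision diagram $f_{\lambda,t}$ of width $J^{O(h)}$ that reads all of $x_1,\dots,x_N$ in order. On each input, the diagram either *fails* or returns a set of at most one *output element*. Output elements are private to the task, and at least one input does not fail. We choose $L$ and these diagrams in Section 3.3.

The circuit has four kinds of gates.

1. A *level gate* of level $i\in[h+1]$ is indexed by an address in $[J]^{i-1}$ and a *memory* of $i-1$ keys and $i-1$ tags. The root has level 1. For $i\le h$, there is one rule for each $y\in\{0,1\}^d$. This rule lists $J$ key gates, one for each extension of the address.

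2. A *key gate* is indexed by its address, the memory, and $y$. It has one rule for each $T\in(\mathbb F^g)^{K-j}$ and each tag $\zeta_i\in[J]$. The rule leads to the gate of level $i+1$ whose memory is extended by the key $(T,\Phi_y(T))$ and the tag $\zeta_i$. The block $y$ is not passed on.

3. A gate of level $h+1$ with address $\lambda$ has one rule, which lists the initial *task gates* of its $L$ tasks. Task gates carry the memory and follow the nodes of $f_{\lambda,t}$. At a node reading $x_a$, there is a rule for each *stated bit* $b$. Its components are the check gate for $(\lambda,t,a,b)$ and the task gate of the successor. A terminal gives its output. Rules that cannot avoid failure are deleted.

4. A *check gate* also carries the memory. Suppose that $x_a$ lies in block $i$. A rule chooses:
   - directions $v_1,\dots,v_j\in\mathbb F^g$;
   - values $c_{\tau,e}\in\mathbb F$ with $\sum_\tau\Lambda_\tau c_{\tau,e}=b$ for every $e\in[j]$;
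   - a set $\sigma\subseteq[K]$ of size $j$;
   - a *pad* $\omega\in[J^{h-i+1}]$.

   For each $\tau\in[Q]$, form $U\in(\mathbb F^g)^K$ as follows. Put the points $\xi_a+\tau v_e$, in order, in the positions of $\sigma$, and put the points of the $i$th key in the remaining positions. The rule generates all elements

   $$(\lambda,t,a,\tau,\zeta_1,\dots,\zeta_{i-1},\omega,U,u)\tag3$$

   such that $u\in\mathbb F^K$ agrees with the stored key values outside $\sigma$, and differs from $(c_{\tau,e})_e$ in at least $\ell$ positions of $\sigma$.

The ground set consists of all tuples of the form (3) and all output elements. The first three entries of (3) make the circuit decomposable.

There are $J^{O(h)}$ addresses and memories. Thus the circuit can be built in time $s^{O(1)}$, where $2^d\le s\le2^dJ^{O(h)}$. It follows that

$$\log s=O(\sqrt{N\ell}\,\log^5N),\qquad\log\log s=\Theta(\log N).\tag4$$

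The depth is at most $H=4N$. Define

$$B_0=2LNQ\,m^{-K}2^{-\ell},$$

and let $\delta$ be the largest power of $1/2$ such that

$$4\delta^2B_0\le\frac1{1600H^2\ln(200s)}.\tag5$$

Then $\delta\le1/4$ and $\delta^2B_0\ge N^{-O(1)}$.

### 3.2 True and False Statements

**Lemma 7.** Suppose that no task fails on $x\in\{0,1\}^N$, and let $O(x)$ be the union of all outputs on $x$. Then there is a prior $\pi_x$ with $\mathrm{TV}(P_{\pi_x,\delta},P_{O(x),\delta})\le1/10$.

*Proof.* Always choose the blocks of $x$, state the true bits, and use the true values $c_{\tau,e}=\Phi_y(\xi_a+\tau v_e)$. These values are allowed by Eq. (2). Make all other choices uniformly and independently.

The output part of the generated set is always $O(x)$, so we may delete the output elements. By Lemma 4 and Eq. (5), it suffices to show that every rule mean has squared Euclidean norm at most $B_0$. Different checks use different elements, so their squared norms add.

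*One check with a random key.* Fix $\tau$ and ignore the tags and the pad. The tuple $U$ is uniform and independent of $\sigma$. Let $\Delta$ be the set of positions where $u$ differs from $\Phi_y(U)$, and let $\nu=|\Delta|$. The pair $(U,u)$ is generated exactly when this $U$ is formed, $\Delta\subseteq\sigma$, and $\nu\ge\ell$. For $\nu\ge\ell$, its probability is

$$m^{-K}\binom j\nu\Big/\binom K\nu\le m^{-K}(j/K)^\nu.$$

There are at most $m^K\binom K\nu q^\nu$ pairs with a given $\nu$. Since $\binom j\nu\le(eQ)^\nu$ for $\nu\ge\ell$, the sum of the squared probabilities is at most

$$m^{-K}\sum_{\nu\ge\ell}\binom j\nu\Big(\frac{qj}K\Big)^\nu\le m^{-K}\sum_{\nu\ge\ell}(e/6)^\nu\le2m^{-K}2^{-\ell}.\tag6$$

*A gate of level $i'$.* It has $J^{h-i'+1}$ cells below it, and each cell has $Ld$ checks for block $i$.

If $i\ge i'$, the $i$th key is still random. So are $i-i'$ of the tags in (3), and the pad. These tags and the pad divide the bound (6) by $J^{i-i'}J^{h-i+1}$, which is the number of cells. Hence block $i$ contributes at most $2LdQm^{-K}2^{-\ell}=B_0/h$.

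If $i<i'$, there are at most $J^{h-i}$ cells. A check generates at most $Qq^j$ elements. Because of the pad, each element has probability at most $J^{-(h-i+1)}$. Hence block $i$ contributes at most $LdQq^j/J\le B_0/h$.

Summing over blocks bounds the mean of every level gate. This covers the rules of level gates and key gates.

*A rule inside a task.* It generates at most $NQq^j$ elements. This is at most $B_0$ because $L\ge J$. $\square$

Put $\beta=1/(8N^3)$.

**Lemma 8.** Suppose that one of the following holds:

(i) For every cell and every $x$, at least $\beta L$ tasks of that cell fail on $x$.

(ii) Every task returns exactly one output element on every input.

Then $R(\delta')\le1/10$ whenever $2^{-\ell/3}\delta\le\delta'\le\delta$.

*Proof.* Let $\Gamma=\beta^2L/(N^2Qm^K)$. We define a small collection of nonempty *targets* such that every $S\in\mathcal F$ has a target $A$ with

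$$|S\cap A|\ge\sqrt{\Gamma|A|}.\tag7$$

Fix a derivation of $S$. The blocks chosen above a cell $\lambda$ form an assignment $x(\lambda)$. A check in this cell is *false* if its stated bit differs from the corresponding bit of $x(\lambda)$. A task is false if it contains a false check.

*Case 1: at least a $\beta$ fraction of all tasks are false.* This always holds under (i). By averaging, the derivation contains a gate of some level $i$ with at least $\beta LJ^{h-i+1}/h$ false checks for block $i$ below it. Let $y$ be the block chosen at this gate.

Consider one of these checks. By Eq. (2), for each $e\in[j]$, some $c_{\tau,e}$ differs from $\Phi_y(\xi_a+\tau v_e)$. Thus some $\tau$ has at least $j/Q=\ell$ wrong values. For this $\tau$, the check generates the element with $u=\Phi_y(U)$.

Let $A$ consist of all elements (3) that belong to block $i$, lie below the address of this gate, have its tags, and satisfy $u=\Phi_y(U)$. Then

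$$|A|=J^{2(h-i+1)}LdQm^K,\qquad|S\cap A|\ge\beta LJ^{h-i+1}/h.$$

Since $h^2d\le N^2$, Eq. (7) holds. There are at most $hJ^{2h}2^d$ targets of this form.

*Case 2: fewer tasks are false.* Then (ii) holds, and some cell $\lambda$ has at least $L/2$ tasks that are not false. Let $A$ consist of the $L$ outputs of this cell on $x(\lambda)$. We have $|S\cap A|\ge L/2$, which implies Eq. (7). There are at most $J^h2^N$ targets of this form.

Now reject if some target satisfies

$$\sum_{i\in A}(X_i-\tfrac12)\ge\tfrac12\delta'\sqrt{\Gamma|A|}.$$

Let $Z$ be the number of targets. By Hoeffding's inequality and Eq. (7), the risk is at most $(Z+1)e^{-\delta'^2\Gamma/2}$. We have $\ln Z\le N^{O(1)}$ and

$$\delta'^2\Gamma\ge2^{-2\ell/3}\cdot\delta^2B_0\cdot\frac{2^\ell\beta^2}{2N^3Q^2}\ge2^{\ell/3}N^{-O(1)}.$$

The exponents of $N$ do not depend on $C_0$. Hence the risk is at most $1/10$ when $C_0$ is large. $\square$

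### 3.3 Proofs of the Theorems

*Proof of Theorem 5.* Take a 3-CNF formula with $N$ variables and at most $8N^3$ distinct nonempty clauses. In every cell, give each clause $J$ tasks. A task fails if its clause is false, and otherwise returns $\emptyset$.

If the formula is satisfiable, Lemma 7 gives $R(\delta)\ge9/10$. Otherwise, Lemma 8(i) gives $R(\delta/\rho)\le1/10$ for all $1\le\rho\le2^{\ell/3}$.

For (a), take $\ell=\lceil C\log N\rceil$ with $C$ large enough that $2^{\ell/3}\ge(\log s)^c$. Eq. (4) gives $\log^2s/(\log\log s)^{11}=O(N)$. The assumed algorithm would solve 3-SAT in time $2^{o(N)}$.

For (b), take $\ell=\lceil N/\log^{11}N\rceil$. Then $\log s=O(N/\sqrt{\log N})$ and $\log\rho=o(\ell)$. Polynomial time in $s$ is again $2^{o(N)}$. $\square$

*Proof of Theorem 6.* Choose $\gamma<2\eta-1$ with $\varepsilon<2\gamma/(1+\gamma)$, and put $\ell=\lceil N^\gamma\rceil$. By Eq. (4), for large $N$ we have $\rho\le2^{\ell/3}$, and any fixed polynomial in $s$ is below $2^{N^\eta}$.

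Let $k=\lceil\log_2(100J^{h+1})\rceil$ and $L=4^kJ$. Give each task $k$ fresh samples of the LPN instance. They form a matrix $G\in\mathbb F_2^{k\times N}$ and a label vector $z\in\mathbb F_2^k$. The task has one output element for each $o\in\mathbb F_2^k$, and on input $x$ it returns the element $Gx$. Its diagram has width at most $2^k$. By Lemma 8(ii), the assumed test has risk at most $1/4$ for every choice of the matrices.

We now simulate an observation. Put $\theta=2\delta$. Eq. (5) gives $\theta^2L\le J$, so $\theta\le2^{-k}$. Define

$$\psi(u)=\prod_{l=1}^k\psi_1(u_l),\qquad\psi_1(0)=\tfrac32,\quad\psi_1(1)=-\tfrac12.$$

Then $\sum_u|\psi(u)|=2^k$ and $\sum_u\psi(u)=1$. For the LPN noise vector $e$, we have $\mathbb E\,\psi(e+u)=1_{u=0}$.

On the elements (3), generate fair bits. On the outputs of a task, write $Y_o=2X_o-1$ and sample from the density

$$1+\theta\sum_o\psi(z+o)Y_o\tag8$$

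relative to the uniform distribution. To do so, select at most one $o$, each with probability $\theta|\psi(z+o)|$. Set that $Y_o$ to the sign of $\psi(z+o)$ and leave the others uniform. Finally, run the test.

If $z=Gx+e$, the average of (8) over $e$ is $1+\theta Y_{Gx}$. Thus the observation has law $P_{O(x),\delta}$. By Lemma 7, this law is within $1/10$ of a mixture of alternatives.

If $z$ is uniform, the average of (8) is $1+\theta2^{-k}\sum_oY_o$. The $\chi^2$-divergence of the whole observation from $P_0$ is then

$$(1+\theta^22^{-k})^{J^hL}-1\le e^{1/100}-1,$$

so its law is within $1/10$ of $P_0$.

The test therefore distinguishes the two cases with advantage at least $1-\frac14-\frac15>\frac12$. This contradicts the assumption. $\square$

## 4 Algorithm

We return to general $p_i$ and $\delta_i$.

**Theorem 9.** There is an absolute constant $C$ with the following property. For every integer $1\le h\le\lceil\log_2n\rceil$, Problem 1 can be solved deterministically with

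$$\rho=O\Big(n^{C/h}\log n\,\big(h\log s+\log(1/\alpha)\big)\Big).$$

The running time is $s^{O(h)}$ times a polynomial in the bit length of the numerical input. A returned test is deterministic and can be evaluated within the same time bound.

Taking $h=\lceil\log_2n\rceil$, or taking $h$ to be a large constant, gives the positive results in Table 1. We write down one linear program (Section 4.1). A feasible point gives a prior (Section 4.2), and a certificate of infeasibility gives a test (Section 4.3).

### 4.1 Linear Program Construction

If $\emptyset\in\mathcal F$, we return the prior concentrated on $\emptyset$. Otherwise, we apply Lemma 2. By splitting rules and padding with gates for $\{\emptyset\}$, we make every derivation a complete binary tree of depth $D=hk=O(\log n)$. Here $2^k\le2n^{O(1/h)}$.

The *record* of a node in a derivation consists of:

- its position in the binary tree;
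- its gate;
- the gates of those ancestors whose depth is a multiple of $k$.

A record and a rule determine the records of both children. Hence the records, with the inherited rules, form another circuit for $\mathcal F$. Let $M=s^{O(h)}$ bound its total number of records and rules. A *checkpoint* is a record whose depth is a multiple of $k$. In particular, the root and the leaves are checkpoints.

We use a variable $y_\gamma\ge0$ for each record and a variable $y_r\ge0$ for each rule. They satisfy

$$y_{\rm root}=1,\qquad y_\gamma=\sum_{r\text{ of }\gamma}y_r,\qquad y_\gamma=\sum_{r\text{ containing }\gamma}y_r.\tag9$$

The second equation is imposed on all records except leaves, and the third on all records except the root. Every derivation gives a 0/1 solution of Eq. (9).

For a checkpoint $\gamma$ and $i\in V$, let $z_{\gamma,i}$ be the sum of $y$ over the leaf records that generate $\{i\}$ and extend $\gamma$. To *extend* $\gamma$ means to lie at or below its position and to agree with all the gates it stores.

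We want the vector $z_\gamma/y_\gamma$ to be short. Let $B=16\lceil\log_2(M/\alpha^2)\rceil$. For every checkpoint $\gamma$, introduce free variables $e_{\gamma,i}$ and impose

$$e_{\gamma,i}\ge\kappa_i(2tz_{\gamma,i}-t^2y_\gamma)\qquad\big(i\in V,\ t\in\{0,\tfrac1n,\dots,1\}\big),\tag{10}$$

$$\sum_ie_{\gamma,i}\le By_\gamma.\tag{11}$$

The system (9)–(11) has $s^{O(h)}$ variables and constraints. A polynomial-time algorithm for linear programming finds either a rational solution or a rational Farkas certificate [Schrijver, 1986].

### 4.2 From a Feasible Point to a Prior

Given a solution, choose rule $r$ at record $\gamma$ with probability $y_r/y_\gamma$. By induction on the depth, $\gamma$ appears with probability $y_\gamma$. A leaf record extending a checkpoint $\gamma$ appears only together with $\gamma$, and no element is generated twice. Thus every checkpoint with $y_\gamma>0$ has mean $m_\gamma=z_\gamma/y_\gamma$.

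For $u\in[0,1]$, the nearest grid point $t$ satisfies $2tu-t^2\ge u^2-1/(4n^2)$. Also $\kappa_i\le1/4$. Therefore Eqs. (10) and (11) imply

$$\|m_\gamma\|_\kappa^2\le B+1\le2B.$$

Now take any rule, and condition on all choices down to the next checkpoint depth. The conditional mean is a sum of at most $2^k$ checkpoint means. Their supports are disjoint by decomposability, so their squared norms add. By convexity,

$$\|m_r\|_\kappa^2\le2^{k+1}B.$$

Replacing $\delta$ by $\delta/\rho$ divides $\kappa$ by $\rho^2$. Lemma 4 therefore applies with

$$\rho^2=1600D^2\ln(200M)\,2^{k+1}B.$$

This is within the bound of Theorem 9.

### 4.3 From Infeasibility to a Test

Suppose that the system is infeasible. Let $\mu_{\gamma,i,t}\ge0$ and $\nu_\gamma\ge0$ be the Farkas multipliers of Eqs. (10) and (11). Since $e_{\gamma,i}$ is free, we have $\sum_t\mu_{\gamma,i,t}=\nu_\gamma$. Every nonnegative solution of Eq. (9) then satisfies

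$$\sum_\gamma\Big(\sum_{i,t}\mu_{\gamma,i,t}\kappa_i(2tz_{\gamma,i}-t^2y_\gamma)-B\nu_\gamma y_\gamma\Big)>0.\tag{12}$$

Let $\mathcal G$ be the set of checkpoints with $\nu_\gamma>0$. For $\gamma\in\mathcal G$, define

$$c_{\gamma,i}=\frac1{\nu_\gamma}\sum_t\mu_{\gamma,i,t}\,t\in[0,1].\tag{13}$$

Substitute a derivation of $S\in\mathcal F$ into Eq. (12). Records outside the derivation contribute zero. For the others, $y_\gamma=1$ and $z_{\gamma,i}\le1_S(i)$. Jensen's inequality gives $\sum_t\mu_{\gamma,i,t}t^2\ge\nu_\gamma c_{\gamma,i}^2$. Hence every $S\in\mathcal F$ has some $\gamma\in\mathcal G$ with

$$\sum_i\kappa_i\big(2c_{\gamma,i}1_S(i)-c_{\gamma,i}^2\big)>B.\tag{14}$$

Our statistic is an average of likelihood ratios of product distributions:

$$E(X)=\frac1{|\mathcal G|}\sum_{\gamma\in\mathcal G}L_\gamma(X),\qquad L_\gamma(X)=\prod_i\Big(1+\frac{c_{\gamma,i}\delta_i(X_i-p_i)}{8p_i(1-p_i)}\Big).\tag{15}$$

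We reject when $E(X)\ge1/\alpha$.

*Level.* The statistic is positive and has mean exactly one under $P_0$. By Markov's inequality, the level is at most $\alpha$. More generally, $\min\{1,1/E(X)\}$ is a valid p-value.

*Power.* Fix $S$, and take $\gamma$ from Eq. (14). Write the $i$th factor of $L_\gamma$ as $1+W_i$. The assumption $\delta_i\le p_i(1-p_i)$ gives $|W_i|\le1/8$. Under $P_{S,\delta}$, it also gives $\mathbb E(X_i-p_i)^2\le2p_i(1-p_i)$. Therefore

$$\mathbb EW_i=\tfrac18\kappa_ic_{\gamma,i}1_S(i),\qquad\mathbb EW_i^2\le\tfrac1{32}\kappa_ic_{\gamma,i}^2.$$

Using $(1+W_i)^{-1}\le1-W_i+2W_i^2$, independence, and Eq. (14), we obtain $\mathbb EL_\gamma^{-1}\le e^{-B/16}$. Consequently,

$$P_{S,\delta}(E<1/\alpha)\le P_{S,\delta}(L_\gamma<M/\alpha)\le\frac M\alpha e^{-B/16}\le\alpha.$$

This completes the proof of Theorem 9. $\square$

The statistic is nondecreasing in every $X_i$, so the same test also works for stronger signals. Algorithm 1 lists the steps.

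**Algorithm 1** Construct a test or a prior

```
Input: a circuit for F; p, δ, α; an integer h
1: if ∅ ∈ F then return the prior concentrated on ∅
2: balance the circuit and list its records
3: solve the linear system (9)–(11)
4: if it is feasible then
5:     return the prior with rule probabilities y_r / y_γ
6: else
7:     compute the vectors c_γ by Eq. (13)
8:     return the test E(X) ≥ 1/α of Eq. (15)
```

Narrow ZDDs admit a better running time.

**Corollary 10.** Suppose that a ZDD has at most $w$ nodes per layer after skipped layers are filled in, where $w\ge2$. Then $s^{O(h)}$ in Theorem 9 can be replaced by $n^{O(1)}w^{O(h)}$. In particular, for fixed $\alpha$ and $w=(\log n)^{O(1)}$, a polylogarithmic factor is achieved in polynomial time.

*Proof.* In place of Lemma 2, use one gate for each dyadic interval of layers and each pair of connected end nodes. A rule chooses the middle node. Each position in the binary tree then admits $O(w^2)$ gates, so $M=n^{O(1)}w^{O(h)}$. For the last statement, take $h=\Theta(\log n/\log\log n)$. $\square$

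## 5 Conclusion

We studied how to compute a powerful test of combinatorial correlation from a description of the family. For independent binary outcomes with $\delta_i\le p_i(1-p_i)$, one linear program of quasi-polynomial size gives either a test or a prior that defeats all tests at a polylogarithmically weaker signal. This holds for every ZDD and every decomposable circuit.

For general circuits, the exponent of the running time is optimal under ETH up to a power of $\log\log s$. Under the stated LPN assumption, the gap also holds for polynomial-time tests without certificates.

The results are theoretical, and we have not implemented the algorithm. Our reduction does not apply to ZDDs, because a ZDD would have to store each block while it processes the cells below that block. Whether all ZDDs admit a polylogarithmic factor in polynomial time remains open, as does the case of large relative risks.
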